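# How much can a brother-connected tree gain over a reweighted tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brother-connected trees (BCTs) were introduced by Frangioni and Gentile as preconditioners without fill-in for Interior Point methods for Min Cost Flow problems. We bound, on every instance, what they can gain over a spanning tree whose arcs are reweighted. If the first level of a BCT of depth $h$ is a maximum-weight spanning tree, the condition number improves by a factor of at most $(\sqrt h+\sqrt{h-1})^2$. For $h=2$ this is $3+2\sqrt2$, and it is optimal. For an arbitrary BCT whose weights lie within a ratio $U$, the factor is $O(h^{9/2}\sqrt U)$, and the order $\sqrt U$ is optimal for every fixed $h\ge2$. Neither bound depends on the number $n$ of nodes. Other subgraphs without fill-in can do much better: we construct unit-weight networks, with fewer than $2n$ arcs and no fill-in, on which every positive definite preconditioner supported on a BCT of the network has condition number at least $\sqrt n/23$.

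*Key words:* Min Cost Flow problems, brother-connected trees, tree preconditioners, lower bounds.

## 1. Introduction

Consider a Min Cost Flow (MCF) problem on a connected network $G=(N,A)$ with $n$ nodes and node-arc incidence matrix $E$. An Interior Point (IP) method spends most of its time on linear systems with the matrix

$$M=E\Theta E^T, \tag{1}$$

where the diagonal matrix $\Theta$ gives a weight $\theta_e>0$ to each arc. When these systems are solved by the Preconditioned Conjugate Gradient (PCG) method, a natural preconditioner is the part $M_S$ of $M$ that comes from a spanning subgraph $S$.

Frangioni and Gentile [4] proposed to choose $S$ among the *brother-connected trees* (BCTs). A BCT consists of a rooted spanning tree, its *first level*, and of further BCTs built among the sons of each node. They proved that $M_S$ can be factorized without fill-in, and that it can be applied in $O(nh)$ time if the recursion has depth $h$. Their main target was the early IP iterations, in which the weights are of comparable size. They implemented depth two and left the value of larger depths open.

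We ask how much can be obtained from this family, whatever heuristic is used to search it. Our term of comparison is a *reweighted tree*, that is, a spanning tree with freely chosen positive weights. It is as cheap to apply as an ordinary tree. We prove that every BCT is spectrally close to such a tree, so that on every instance the best reweighted tree gives a lower bound on the condition number attainable with the BCT.

When the first level is a maximum-weight spanning tree, the two preconditioners are within a factor $(\sqrt h+\sqrt{h-1})^2$, and the new weights are found in one pass over $S$. At depth two, therefore, the second level improves the standard PCG iteration bound by at most $1+\sqrt2$ with respect to the reweighted first level.

For a general BCT with weights within a ratio $U$, the same reweighting gives $O(hU)$. Our main result is that a different tree gives $O(h^{9/2}\sqrt U)$, and that the square root cannot be improved. Finally, we show that these limits come from the BCT structure rather than from the absence of fill-in. Even with unit weights, another subgraph of the same cost can beat every BCT by a factor of order $\sqrt n$.

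The paper is organized as follows. Section 2 reviews earlier work. Section 3 treats the reweighting of the first level, and Section 4 proves the square-root bound. Section 5 gives the matching examples, and Section 6 separates BCTs from other subgraphs without fill-in. Section 7 concludes.

## 2. Tree and subgraph preconditioners

Maximum-weight spanning trees were used in IP methods for MCF by Resende and Veiga [14], following an idea of Vaidya; see [2, 8] for their analysis. Mehrotra and Wang [11] added a diagonal correction, which for a subgraph $S$ reads

$$M_S+\rho\,\mathrm{diag}(M-M_S),\qquad \rho\ge0. \tag{2}$$

BCTs, with and without (2), are studied in [4] and [5], where their quality is assessed by experiments.

For general graphs, low-stretch trees and sparsification give a reweighted tree with condition number $n\log^{O(1)}n$ [9, 16]. Long cycles and large separators are known obstructions to approximation by trees [12], and our examples are built from them. We know of no earlier bound independent of $n$ on the distance between a BCT and a tree.

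Weighting a tree arc by the weight of its cut goes back to the support trees of Gremban and Miller [6]. The work closest to Section 4 is that of Maggs, Miller, Parekh, Ravi and Woo [10], who turn the routing trees of Räcke [13] into preconditioners. Their bound is a polylogarithm of $n$ divided by a measure of the expansion of the graph. Those trees have auxiliary nodes, and general constructions of routing trees lose polylogarithmic factors; see [1] for a recent one. We construct, for BCTs, a routing tree that is a spanning tree and whose congestion depends only on the depth.

We also borrow three standard devices. Theorem 3.3 bounds a quadratic form by orienting the arcs, as in [7]. Lemma 4.2 uses a minimum cut in the manner of expander trimming [15]. Lemma 5.1 is the change of signs used by Forsythe and Straus [3] for optimal diagonal scalings.

## 3. Reweighting the first level

Arc directions play no role in (1). We merge parallel arcs by adding their weights, and all statements refer to the merged weights. We identify a matrix with its quadratic form, so that

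$$M_S(x)=\sum_{e\in S}\theta_e(\nabla_ex)^2,$$

where $\nabla_ex$ is the difference between the values of $x$ at the ends of $e$. A *reweighted spanning tree* of $S$ is a form $B(x)=\sum_{f\in T'}\omega_f(\nabla_fx)^2$, where $T'$ is a spanning tree of $S$ and $\omega>0$. We write $B\preceq M$ if $B(x)\le M(x)$ for all $x$.

One node $r$ is deleted to make the matrices nonsingular; all our results hold for every choice of $r$. For a positive definite preconditioner $W$, the condition number $\kappa(M,W)$ is the ratio between the largest and the smallest value of $M(x)/W(x)$ over the nonzero $x$ with $x_r=0$.

It is convenient to extend the definition in [4] to disconnected graphs. Two nodes of a rooted forest are *brothers* if they have the same father.

**Definition 3.1.** The class $\mathcal B_0$ consists of the graphs without arcs. For $k\ge1$, a graph $H$ is in $\mathcal B_k$ if it has a rooted spanning forest $T$ such that every arc outside $T$ joins two brothers, and the sons of each node induce a graph in $\mathcal B_{k-1}$. A *BCT of depth at most $h$* is a connected graph in $\mathcal B_h$. A BCT *of $G$* is also required to be a spanning subgraph of $G$.

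A BCT $S$ is always given together with the forests of this recursion. The outermost one is the first level $T$, and the arcs outside $T$ are the *brother arcs*. Each brother arc $e$ joins a node to its father in the forest of some level $2,\dots,h$. We call that node the *tail* $\tau(e)$. A node is the tail of at most $h-1$ arcs.

**Definition 3.2.** Let $d_v$ be the weight of the arc from $v$ to its father in $T$. The *overload* of $S$ is

$$\sigma=\max_v\ \frac1{d_v}\sum_{e:\,\tau(e)=v}\theta_e ,$$

where $v$ ranges over the nodes other than the root of $T$.

We assume $\sigma>0$, since otherwise $S$ is a tree. Each brother arc forms a triangle with two arcs of $T$, and this gives two estimates:

- if $T$ is a maximum-weight spanning tree, then $\sigma\le h-1$;
- if the weights on each triangle of $S$ lie within a ratio $U$, then $\sigma\le(h-1)U$.

The first covers the heuristics of [4] that keep an exact Kruskal tree as the first level. The second covers every BCT, including those obtained by a breadth-first visit or by promotions.

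The *family* of a node $p$ is the subgraph $C$ of $S$ induced by $p$ and its sons in $T$. Its arcs at $p$ are the *spokes*, and we write $F=C-p$. Definition 3.2 gives, for every vector $g\ge0$,

$$\sum_{e\in F}\theta_e\,g_{\tau(e)}\le\sigma\sum_{v\in F}d_v\,g_v. \tag{3}$$

The families partition the arcs of $S$, and choosing a spanning tree in each of them gives a spanning tree of $S$. Hence an inequality $B\preceq M_S\preceq\Gamma B$ can be proved one family at a time. In doing so we may assume $x_p=0$, since adding a constant to $x$ does not change the forms.

**Theorem 3.3.** *Let $S$ be a BCT with overload $\sigma$. Give the arc from $v$ to its father in $T$ a weight equal to $d_v$ plus the weight of all the brother arcs at $v$. A scalar multiple $B$ of this reweighted tree satisfies*

$$B\preceq M_S\preceq\big(\sqrt{1+\sigma}+\sqrt\sigma\big)^2B .$$

*In particular, the factor is at most $(\sqrt h+\sqrt{h-1})^2$ if $S$ has depth $h$ and $T$ is a maximum-weight spanning tree.*

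*Proof:* On a family $C$ with $x_p=0$, the reweighted tree is

$$D(x)=\sum_{v\in F}d_vx_v^2+\sum_{ij\in F}\theta_{ij}(x_i^2+x_j^2),$$

and $M_C(x)=D(x)-2\sum_{ij\in F}\theta_{ij}x_ix_j$. Write each arc $ij$ with its tail first, and let $\mu=\sqrt{\sigma/(1+\sigma)}$. By (3),

$$D(x)\ge\sum_{ij\in F}\theta_{ij}\Big(\big(1+\tfrac1\sigma\big)x_i^2+x_j^2\Big)\ge\frac2\mu\sum_{ij\in F}\theta_{ij}|x_ix_j| .$$

Thus $(1-\mu)D\preceq M_C\preceq(1+\mu)D$. Finally, $(1+\mu)/(1-\mu)=(\sqrt{1+\sigma}+\sqrt\sigma)^2$. □

**Proposition 3.4.** *Let $h\ge2$. Even with unit weights, the constant $\gamma=(\sqrt h+\sqrt{h-1})^2$ cannot be reduced by any reweighting of the first level. For $h=2$ it cannot be reduced by any reweighted spanning tree.*

*Proof:* Let $S$ consist of a clique of $h$ hubs and of $k$ other nodes, each adjacent to all the hubs. This is a BCT of depth $h$ whose first level is the star at a hub $p$. Let $x^\pm$ be $0$ at $p$, $\sqrt h$ at the other hubs, and $\pm\sqrt{h-1}$ elsewhere. Every reweighting of the star takes the same value at $x^+$ and $x^-$, while

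$$M_S(x^\pm)=h(h-1)+k(h-1)(1+\gamma^{\mp1}).$$

The ratio $M_S(x^-)/M_S(x^+)$ tends to $\gamma$ as $k\to\infty$.

For $h=2$, consider any spanning tree. At most one non-hub node has degree two in it; give that node the value $0$. Keep the values of the hubs. Give $\pm1$ to the non-hub leaves attached to $p$, and $\sqrt2\mp1$ to those attached to the other hub. Again the tree does not distinguish the two vectors, and each of these leaves contributes $1+\gamma^{\mp1}$ to $M_S$. □

## 4. Changing the tree

When the overload is large, the first level is a poor tree to reweight. We find a better one in two steps. First we construct a spanning tree whose cuts can be routed in $S$ with small congestion. Then we derive the weights from the lengths of the routing paths.

### 4.1. Routing in brother-connected trees

Let a graph $H$ have arc capacities $u>0$. A *routing* is a finite set of simple paths $P$ with amounts $\varphi_P>0$. It has *congestion* at most $q$ if $\sum_{P\ni e}\varphi_P\le qu_e$ for every arc $e$. We write $\delta_HY$ for the set of arcs with exactly one end in $Y$. A vector applied to a set denotes the sum over that set.

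**Lemma 4.1.** *The class $\mathcal B_k$ is closed under taking induced subgraphs.*

*Proof:* The classes increase with $k$ and are closed under disjoint unions. We use induction on $k$, the case $k=0$ being trivial.

Let $T$ be the forest of $H\in\mathcal B_k$, and delete a node $p$ whose set of sons is $\Sigma$. Let $T_\Sigma$ be a forest which shows that $H[\Sigma]\in\mathcal B_k$. Then $(T-p)\cup T_\Sigma$ is a rooted spanning forest of $H-p$, and every other arc joins two of its brothers. The sons of a node are its old sons, without $p$, together with its sons in $T_\Sigma$, if any. No arc joins these two sets. Each of them induces a graph in $\mathcal B_{k-1}$, the first by the inductive hypothesis. □

In the next lemma, the mass $b_v$ stands for the capacity of the arcs that join $v$ to nodes outside $H$.

**Lemma 4.2.** *Let $0<\varepsilon<1$ and $\alpha_k=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^k$. Let $H\in\mathcal B_k$ have capacities $u$ and node masses $b\ge0$. For a rooted spanning forest $\Phi$ of $H$, let $Z$ be its set of roots, let $\Phi_v$ consist of $v$ and its descendants, and define the load*

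$$\lambda_v=b(\Phi_v)+u(\delta_H\Phi_v).$$

*The forest can be chosen so that:*

*(a) $\lambda(Z\cap Y)\le\alpha_k\big(b(Y)+u(\delta_HY)/\varepsilon\big)$ for every set $Y$ of nodes;*

*(b) some routing with congestion at most $\alpha_k/\varepsilon^2$ sends $\lambda_v$ units from each $v\notin Z$ to its father in $\Phi$.*

*Proof:* We use induction on the number of nodes, for all $k$ at once. If $H$ has no arcs, let every node be a root. Otherwise, the forest of Definition 3.1 has a node $p$ whose set $\Sigma$ of sons is nonempty and consists of leaves. Every arc that meets $\Sigma$ lies inside $\Sigma\cup\{p\}$.

*Splitting the graph.* Choose $X\subseteq\Sigma$ minimizing $u(\delta_HX)-\varepsilon b(X)$, and put

$$R=\Sigma\setminus X,\qquad H_0=H-\Sigma,\qquad Q=H[R\cup\{p\}].$$

The arcs of $H$ are partitioned into those of $H_0$, $H[X]$, $Q$ and $\delta_HX$. Let $\partial_v$ be the total capacity of the arcs of $\delta_HX$ at $v$. Comparing $X$ with $X\setminus Y$ and with $X\cup Y$ gives

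$$\partial(Y)\le\varepsilon b(Y)+u(\delta_{H[X]}Y)\qquad\text{for }Y\subseteq X, \tag{4}$$

$$\partial(Y)+\varepsilon b(Y)\le u(\delta_QY)\qquad\text{for }Y\subseteq R. \tag{5}$$

By Lemma 4.1, the inductive hypothesis applies to three smaller graphs:

- $H_0\in\mathcal B_k$, with masses $b^0$ equal to $b$, except that $b^0_p=b_p+b(R)+u(\delta_HX)$;
- $H[X]\in\mathcal B_{k-1}$, with masses $b_v+\partial_v$;
- $H[R]\in\mathcal B_{k-1}$, with masses $b_v+\partial_v+u_{vp}$.

Let $\Phi$ be the union of the three forests, with the roots of the third one made sons of $p$.

Every node has the same load in $\Phi$ as in its own subproblem. In $X$ and $R$, the added masses are exactly the capacities of the arcs that leave the subproblem. In $H_0$, a set of descendants is affected only if it contains $p$. It then acquires the nodes $R$ and the boundary arcs $\delta_HX$, which is what $b^0_p-b_p$ accounts for.

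*Proof of (a).* Let $Y_0,Y_X,Y_R$ be the parts of $Y$ in the three graphs, and put

$$g=b(Y_X)+u(\delta_{H[X]}Y_X)/\varepsilon .$$

By (4), $\partial(Y_X)\le\varepsilon g$. Hence the roots in $Y_X$ have total load at most $\alpha_{k-1}(1+\varepsilon)g=\alpha_k(1-\varepsilon)g$. Since $\Phi$ has no roots in $R$,

$$\lambda(Z\cap Y)\le\alpha_k\Big(b^0(Y_0)+u(\delta_{H_0}Y_0)/\varepsilon+(1-\varepsilon)g\Big). \tag{6}$$

If $p\notin Y$, this proves (a).

If $p\in Y$, let $Y'=R\setminus Y$. An arc of $\delta_HX$ with no end in $Y_X\cup Y'$ belongs to $\delta_HY$. Using (5), we obtain

$$\begin{aligned}
b^0(Y_0)-b(Y_0)&=b(R)+u(\delta_HX)\\
&\le b(Y_R)+b(Y')+\partial(Y')+\partial(Y_X)+u(\delta_HX\cap\delta_HY)\\
&\le b(Y_R)+u(\delta_QY')/\varepsilon+\varepsilon g+u(\delta_HX\cap\delta_HY).
\end{aligned}$$

Substitute this into (6). The sets $\delta_{H_0}Y_0$, $\delta_{H[X]}Y_X$, $\delta_QY'$ and $\delta_HX\cap\delta_HY$ partition $\delta_HY$, so (a) follows.

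*Proof of (b).* The three inductive routings use disjoint sets of arcs. It remains to send to $p$ the loads of the set $Z_R$ of roots of the third forest. For $Y\subseteq R$, property (a) of that forest and (5) give

$$\lambda(Z_R\cap Y)\le\alpha_{k-1}\Big(b(Y)+\partial(Y)+\sum_{v\in Y}u_{vp}+\frac{u(\delta_{H[R]}Y)}\varepsilon\Big)\le\frac{2\alpha_{k-1}}\varepsilon\,u(\delta_QY).$$

By the max-flow min-cut theorem, these loads can be sent to $p$ inside $Q$ with congestion $2\alpha_{k-1}/\varepsilon$. The total congestion on $Q$ is then at most $\alpha_{k-1}(1+2\varepsilon)/\varepsilon^2\le\alpha_k/\varepsilon^2$. □

For an arc $f$ of a spanning tree $T'$, let $w_f$ be the capacity of the cut between the two components of $T'-f$. We call $T'$ *$q$-routable* if some routing with congestion at most $q$ sends $w_f$ units between the ends of every $f\in T'$.

**Proposition 4.3.** *For any capacities, a BCT of depth at most $h$ has a spanning tree that is $8(h+1)^2$-routable.*

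*Proof:* It suffices to treat one family $C$. Indeed, in a union of spanning trees of the families, the cut of a tree arc contains only arcs of its own family.

Apply Lemma 4.2 to $F=C-p\in\mathcal B_{h-1}$, with $b_v=u_{vp}$ and $\varepsilon=1/(h+1)$, and join the roots to $p$. In the resulting tree, the arc from $v$ to its father has cut capacity $\lambda_v$. By (a), $\lambda(Z\cap Y)\le\alpha_{h-1}u(\delta_CY)/\varepsilon$ for all sets $Y$ of sons. Hence the loads of the roots can be sent to $p$ with congestion $\alpha_{h-1}/\varepsilon$. Together with (b), the congestion is at most

$$\alpha_{h-1}(1+\varepsilon)/\varepsilon^2\le\alpha_h/\varepsilon^2=(1+2/h)^h(h+1)^2\le8(h+1)^2 .\qquad\square$$

### 4.2. From congestion to condition numbers

The square root comes from multiplying the capacities of the spokes by $\sqrt\sigma$ before the tree is chosen.

**Lemma 4.4.** *Let $C$ be a family satisfying (3), and let $s=\lceil\sqrt\sigma\,\rceil$. Give length $\ell_e=s$ to the spokes and $\ell_e=1$ to the arcs of $F$, and let $u_e=\ell_e\theta_e$. If a spanning tree $T'$ of $C$ is $q$-routable for these capacities, then it has a reweighting $B$ such that*

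$$\frac1{16q}\,B\preceq M_C\preceq16qs\,B .$$

*Proof:* For a path $P$ of the routing, let $i_P,j_P$ be its ends and let $m_P=\min\{\ell(P),s\}$. The ends of $P$ are those of an arc of $T'$, so

$$B(x)=\sum_P\frac{\varphi_P}{m_P}\,(x_{i_P}-x_{j_P})^2$$

is a reweighting of $T'$. Fix $x$ with $x_p=0$.

*The first inequality.* Put

$$\mathcal E_P=\sum_{e\in P}\frac{(\nabla_ex)^2}{\ell_e},\qquad \mathcal N_P=\frac1{s^2}\sum_{e\in P\cap F}x_{\tau(e)}^2 .$$

By the Cauchy–Schwarz inequality, two nodes joined by a subpath of $P$ of length at most $L$ satisfy $(x_i-x_j)^2\le L\mathcal E_P$. We claim that

$$(x_{i_P}-x_{j_P})^2/m_P\le8(\mathcal E_P+\mathcal N_P). \tag{7}$$

This is immediate if $\ell(P)\le s$. Otherwise $m_P=s$, and we follow $P$ from either end $i$.

If one of the first $s$ arcs is a spoke, then $p$ is reached within length $2s$, and $x_i^2\le2s\mathcal E_P$. If not, then $P$ starts with $s$ arcs of $F$. Each of them satisfies $x_i^2\le2x_{\tau(e)}^2+2s\mathcal E_P$, and averaging gives $x_i^2\le2s(\mathcal N_P+\mathcal E_P)$. The last bound thus holds at both ends, which proves (7).

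The congestion bound gives $\sum_P\varphi_P\mathcal E_P\le qM_C(x)$. Together with (3), it also gives

$$\sum_P\varphi_P\mathcal N_P\le\frac q{s^2}\sum_{e\in F}\theta_ex_{\tau(e)}^2\le q\sum_vd_vx_v^2\le qM_C(x).$$

Hence $B(x)\le16qM_C(x)$.

*The second inequality.* As in the proof of Cheeger's inequality, let $y_v=x_v|x_v|$. For any two nodes,

$$\tfrac12(x_i-x_j)^2\le|y_i-y_j|\le|x_i-x_j|\,(|x_i|+|x_j|). \tag{8}$$

Put $J=\sum_{e\in C}u_e|\nabla_ey|$. Since $\theta\le u$, we have $M_C(x)\le2J$.

Either end $i$ of a path $P$ satisfies

$$m_P|y_i|\le s\sum_{e\in P}|\nabla_ey|+\sum_{e\in P\cap F}|y_{\tau(e)}|. \tag{9}$$

If $P$ contains $p$, this holds because $|y_i|\le\sum_{e\in P}|\nabla_ey|$. Otherwise $P$ consists of at least $m_P$ arcs of $F$, and we add up the inequalities $|y_i|\le|y_{\tau(e)}|+\sum_{e'\in P}|\nabla_{e'}y|$ for $m_P$ of them.

Summing (9) over the routing and using (3), we get

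$$\sum_P\varphi_Pm_P\big(|y_{i_P}|+|y_{j_P}|\big)\le2q\Big(sJ+s^2\sum_vd_v|y_v|\Big)\le4qsJ. \tag{10}$$

The last step holds because the spokes contribute $s\sum_vd_v|y_v|$ to $J$.

Now bound each $|\nabla_ey|$ by the sum along the path of $T'$ between the ends of $e$. This gives

$$J\le\sum_{f\in T'}w_f|\nabla_fy|=\sum_P\varphi_P|y_{i_P}-y_{j_P}| .$$

By (8), the Cauchy–Schwarz inequality and (10),

$$J^2\le B(x)\sum_P\varphi_Pm_P\big(|x_{i_P}|+|x_{j_P}|\big)^2\le8qs\,J\,B(x).$$

Therefore $M_C(x)\le2J\le16qsB(x)$. □

We can now prove the main theorem.

**Theorem 4.5.** *Let $S$ be a BCT of $G$ with depth at most $h$ and overload $\sigma>0$, and let*

$$\Gamma=\min\Big\{\big(\sqrt{1+\sigma}+\sqrt\sigma\big)^2,\ \ 2^{14}(h+1)^4\lceil\sqrt\sigma\,\rceil\Big\}.$$

*Then $S$ has a reweighted spanning tree $B$ with $B\preceq M_S\preceq\Gamma B$. Consequently, for every nonnegative diagonal matrix $\Delta$,*

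$$\kappa(M,M_S+\Delta)\ \ge\ \kappa(M,B+\Delta)/\Gamma . \tag{11}$$

*If the weights of $S$ lie within a ratio $U$, then $\Gamma=O(h^{9/2}\sqrt U)$.*

*Proof:* The first value is that of Theorem 3.3. For the second, apply Proposition 4.3 to each family with the capacities of Lemma 4.4, so that $q=8(h+1)^2$. Divide each resulting form by $16q$ and add up. The factor is $256q^2s=2^{14}(h+1)^4s$.

Adding $\Delta$ gives $B+\Delta\preceq M_S+\Delta\preceq\Gamma(B+\Delta)$, which implies (11). The last assertion follows from $\sigma\le(h-1)U$. □

The case $\Delta=0$ is the plain BCT preconditioner, and the correction (2) is covered as well. By the minimax principle, each eigenvalue of one preconditioned matrix is within a factor $\Gamma$ of the corresponding eigenvalue of the other.

## 5. Brother-connected trees that are far from every tree

The examples of this section and the next hold against preconditioners with arbitrary entries. In particular, they allow any reweighting and any diagonal correction.

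**Lemma 5.1.** *Let $K$ be a graph on $N$, and let $W$ be positive definite with all its off-diagonal nonzeros on arcs of $K$. Let $x\ne0$ vanish at $r$ and at a node $z$. If $x'$ is obtained by changing the sign of $x$ on some components of $K-z$, then $\kappa(M,W)\ge M(x')/M(x)$.*

*Proof:* No term $W_{ij}x_ix_j$ is changed, so $W(x')=W(x)$. □

**Theorem 5.2.** *For all integers $h\ge2$ and $t\ge1$ there is a network $G$ which is itself a BCT of depth at most $h$, has weights in $[(ht)^{-2},1]$ and overload $\sigma\le3ht^2$, and satisfies*

$$\kappa(M,W)\ge\frac{ht}{18}\ge\frac{\sqrt{h\sigma}}{32}$$

*for every positive definite $W$ whose off-diagonal pattern is a forest. The forest need not be a subgraph of $G$. For $t=1$, the first level of $G$ is a maximum-weight spanning tree.*

*Proof:* Take a complete graph on $h+1$ *corners* $c_1,\dots,c_{h+1}$, and replace each arc by a path of $t$ arcs of unit weight. The number of nodes is $n'\le\binom{h+1}2t\le h^2t$. Let $\eta=1/(ht^2)$. Add all the missing arcs at $c_1$, with weight $\eta$. Then add all the missing arcs at $c_2,\dots,c_{h-1}$, with weight $\eta/h$. The network $G$ consists of two copies of this graph, with an arc of weight $\eta$ between the two nodes $c_1$. We call an arc *light* if its weight is less than one.

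Removing $c_1,\dots,c_{h-1}$ from a copy leaves a forest. Hence $G\in\mathcal B_h$. In each copy, level $l\le h-1$ is a star at $c_l$ and level $h$ is that forest; the arc between the copies belongs to the first level.

For $t=1$ the first level has maximum weight, and $\sigma\le h-1$. For $t\ge2$, a node is the tail of at most two unit arcs, and of light arcs of total weight at most one. Since $d_v\ge\eta$, we have $\sigma\le3/\eta$.

Extend the pattern of $W$ to a tree $K$ on $N$, and let $G'$ be a copy that does not contain $r$. Choose a node $z$ such that each component of $K-z$ contains at most $(h+1)/2$ corners of $G'$. Let $x=0$ outside $G'$. If $z\in G'$, let $c$ be a corner nearest to $z$, and put

$$x_v=\min\{1,\ 2\,\mathrm{dist}(v,z)/t\}\qquad(v\in G'),$$

where distances are measured along the unit arcs. If $z\notin G'$, let $x=1$ on $G'$ and let $c$ be any of its corners.

In both cases $x_z=0$, and $x=1$ on all the paths between two corners of $G'$ other than $c$. So $x$ varies on at most $ht$ unit arcs, by at most $2/t$ on each. The light arcs that meet $G'$ have total weight at most $2\eta n'\le2h/t$. Therefore

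$$M(x)\le4h/t+2h/t=6h/t .$$

Each of the $h$ corners of $G'$ other than $c$ is separated in $K-z$ from at least $\lfloor h/2\rfloor\ge h/3$ of the others. This gives at least $h^2/6$ separated pairs. The path of each pair contains a unit arc whose ends have value $1$ and lie in different components of $K-z$.

Give independent random signs to the components. Each of these arcs contributes $2$ in expectation, so some choice has $M(x')\ge h^2/3$. Lemma 5.1 concludes the proof. □

On these networks the BCT $S=G$ is an exact preconditioner. For $U\ge h^2$, the choice $t=\lfloor\sqrt U/h\rfloor$ keeps the weights within a ratio $U$ and gives a gain of at least $\sqrt U/36$ over every tree. Hence, for each fixed $h\ge2$, the largest possible gain is $\Theta(\sqrt U)$. The choice $t=1$, together with Theorem 3.3, shows that it is $\Theta(h)$ when the first level has maximum weight.

## 6. Beyond brother-connected trees

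With unit weights, Theorem 3.3 places every BCT of depth two within a factor $5.83$ of a reweighted tree. We now show that graphs with the same factorization cost can be far from every BCT they contain.

**Theorem 6.1.** *For infinitely many $n$ there is a network $G$ with $n$ nodes, $2n-5$ arcs and unit weights, whose matrix $M$ can be factorized without fill-in and with at most two off-diagonal nonzeros per column of the factor, such that*

$$\kappa(M,W)\ge\sqrt n/23$$

*for every positive definite $W$ whose off-diagonal nonzeros lie on a BCT of $G$.*

*Proof:* Let $t=2^j$ with $j\ge1$. Place nodes $v_0,\dots,v_{3t-1}$ at the integer points of a circle of length $3t$, with indices modulo $3t$. For $k=0,\dots,j$, join $v_i$ to $v_{i+2^k}$ whenever $2^k$ divides $i$. For each $i$, add $t$ *outer nodes* adjacent to $v_i$ and $v_{i+1}$, and assign them the position $i$ on the circle. The network $G$ consists of two copies of this graph, with an arc between the two nodes $v_0$. Thus $n=6t(t+1)$.

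Each copy grows from the triangle $v_0v_tv_{2t}$ by repeatedly joining a new node to both ends of an arc. Eliminating the nodes in the reverse order, with the two nodes $v_0$ last, proves the assertions on the arcs and on the factor.

Let $S$ be a BCT of $G$ that contains the pattern of $W$, let $T$ be its first level, and let $G'$ be a copy that does not contain $r$. The points $0,t,2t$ divide the circle of $G'$ into three closed *sides*. Let $a_1,a_2,a_3$ be the nodes $v_i$ at their midpoints, and let $c$ be the node common to the three paths of $T$ between them.

*Finding a separating node.* The two ends of an arc of $G'$ always lie on a common side, and no position lies on all three sides. The only arc that leaves $G'$ is at $v_0$. Hence some side has neither $c$ nor a neighbour of $c$ in its interior. Let its midpoint be $a_1$.

If $a_1$ belongs to the subtree of a son of $c$, let $z$ be that son; then $a_2$ and $a_3$ are outside the subtree of $z$. Otherwise let $z=c$; then $a_1$ is outside the subtree of $z$, while $a_2$ and $a_3$ are inside. In a BCT, every arc that leaves the subtree of $z$ is incident with $z$. So in both cases every path of $S$ from $a_1$ to $a_2$ or to $a_3$ contains $z$.

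*The test vector.* Let $x=0$ outside $G'$. If $z\in G'$, put $x_v=\min\{1,2\,\mathrm{dist}(v,z)/t\}$ on $G'$, where now the distance is between positions on the circle. If $z\notin G'$, let $x=1$ on $G'$. Counting the arcs at the outer nodes, the arcs between the nodes $v_i$, and the arc between the copies, we get

$$M(x)\le3t^2\Big(\frac2t\Big)^2+\sum_{k=0}^j\frac{3t}{2^k}\Big(\frac{2^{k+1}}t\Big)^2+1\le12+24+1=37 .$$

If $z\in G'$, it is at distance at least $t/2$ from $a_1$. It is then at distance at least $t/2$ from one of the two intervals of length $t$ that lead from $a_1$ to $a_2$ and to $a_3$. In all cases, therefore, $x=1$ at every node of $G'$ whose position is in one such interval.

The two midpoints at the ends of this interval lie in different components of $S-z$. Hence so do two consecutive nodes $v_i,v_{i+1}$ in it. Change the sign of $x$ on the component of $v_i$. The arc $v_iv_{i+1}$ now contributes $4$ to $M(x')$, and so does each of its $t$ outer nodes. Lemma 5.1 with $K=S$ gives

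$$\kappa(M,W)\ge\frac{4(t+1)}{37}\ge\frac4{37}\sqrt{\frac n6}\ge\frac{\sqrt n}{23}.\qquad\square$$

## 7. Conclusion

We have bounded the gain of a BCT over a reweighted tree in terms of its depth and its weights, independently of the size of the network. When the first level is a maximum-weight spanning tree, the largest gain is $\Theta(h)$, and its supremum at depth two is exactly $3+2\sqrt2$. For arbitrary BCTs of any fixed depth $h\ge2$ it is $\Theta(\sqrt U)$, so a larger fixed depth does not change its order. When the weights are even, a gain that grows with $n$ is still possible at the cost of a depth-two BCT, but only by leaving the family.

Two questions remain. For $\sigma\ge3h$, the largest gain lies between constant multiples of $\sqrt{h\sigma}$ and $h^4\sqrt\sigma$, and we have not determined its dependence on $h$. We also do not know whether the exponent $1/2$ in Theorem 6.1 is the best possible. Finally, our results concern eigenvalues and the iteration bounds derived from them. Whether the reweighting of Theorem 3.3 matches the observed PCG iteration counts of BCTs has to be settled by experiments.

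## References

[1] D. Agassy, D. Dorfman, H. Kaplan, *Improved tree sparsifiers in near-linear time*, arXiv:2511.06574, 2025.

[2] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, S. Toledo, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl. 27 (2006).

[3] G. E. Forsythe, E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc. 6 (1955).

[4] A. Frangioni, C. Gentile, *New preconditioners for KKT systems of network flow problems*, SIAM J. Optim. 14 (2004), 894–913, and the earlier report version, whose presentation we follow.

[5] A. Frangioni, C. Gentile, *Prim-based support-graph preconditioners for min-cost flow problems*, Comput. Optim. Appl. 36 (2007).

[6] K. D. Gremban, *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*, Ph.D. thesis, Carnegie Mellon University, 1996.

[7] T. P. Hayes, *A simple condition implying rapid mixing of single-site dynamics on spin systems*, Proc. FOCS 2006.

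[8] J. J. Júdice, J. Patrício, L. F. Portugal, M. G. C. Resende, G. Veiga, *A study of preconditioners for network interior point methods*, Comput. Optim. Appl. 24 (2003).

[9] A. Kolla, Y. Makarychev, A. Saberi, S.-H. Teng, *Subgraph sparsification and nearly optimal ultrasparsifiers*, Proc. STOC 2010.

[10] B. M. Maggs, G. L. Miller, O. Parekh, R. Ravi, S. L. M. Woo, *Finding effective support-tree preconditioners*, Proc. SPAA 2005.

[11] S. Mehrotra, J.-S. Wang, *Conjugate gradient based implementation of interior point methods for network flow problems*, in Linear and Nonlinear Conjugate Gradient-Related Methods, SIAM, 1996.

[12] G. L. Miller, P. C. Richter, *Lower bounds for graph embeddings and combinatorial preconditioners*, Proc. SPAA 2004.

[13] H. Räcke, *Minimizing congestion in general networks*, Proc. FOCS 2002.

[14] M. G. C. Resende, G. Veiga, *An implementation of the dual affine scaling algorithm for minimum-cost flow on bipartite uncapacitated networks*, SIAM J. Optim. 3 (1993).

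[15] T. Saranurak, D. Wang, *Expander decomposition and pruning: faster, stronger, and simpler*, Proc. SODA 2019.

[16] D. A. Spielman, J. Woo, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816, 2009.
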